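# Dimension-Polynomial Error Bounds for Smooth DeepReach Networks along Regular Optimal Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an error bound for DeepReach that is polynomial in the state dimension and uses the algorithm's original averaged loss. It applies to two-player games with nonconvex, bang-bang Hamiltonians, and it controls the error outside a small set of initial states. There are three hypotheses. Optimal play from the states in question is quantitatively nondegenerate. The sampling density is regular and covers the optimal trajectories. The network has bounded first and second derivatives near these trajectories, and third derivatives bounded in mean along them. Deviations by either player need not be covered, and the value function may have shocks elsewhere. The number of samples needed is then polynomial in the dimension, the network size, the inverse accuracy and the constants in the hypotheses. For a class of smooth one-player problems, nondegeneracy holds automatically at most states. Counterexamples show that the bound fails if optimal inputs are tied, and also if only two derivatives of the network are bounded.

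## 1. Introduction

Hamilton–Jacobi (HJ) reachability identifies the states from which an adversary can force a system into an unsafe set. These states form the *backward reachable tube* (BRT), a sublevel set of the solution of a Hamilton–Jacobi–Isaacs (HJI) equation [1]. Grid solvers have cost exponential in the dimension $n$. DeepReach [2] instead trains a neural network to have a small residual at randomly sampled points.

Hofgard [3] studied its convergence when the equation has a classical solution and the residual tends to zero in the supremum norm. He left open the rate of convergence and the case of nonsmooth solutions. His analysis also assumes that the supremum can be evaluated, and estimating it from random points can take exponentially many samples. This leaves unanswered the question that motivates the method: do polynomially many samples say anything about the BRT?

We show that they do, under quantitative conditions on optimal play, on the sampler and on the derivatives of the network. Suppose $N$ bounds the dimension and the constants in these conditions. Then mean loss $\varepsilon$ implies error at most $\varepsilon^\gamma$ on the regular initial states, outside a set of probability $N^C\varepsilon^\gamma$. The exponents depend only on the number of inputs whose switching functions vanish at the moment of closest approach. The loss is unmodified, and no lateral boundary data are used.

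The difficulty is that the error travels along a flow that depends on the network. This flow can carry typical states into an exponentially small set that the loss does not see. We follow $O(n^2)$ neighboring *optimal* trajectories instead. Quadratic interpolation between them bounds the gradient of the error by its values, and the equation bounds the change in those values by the *square* of that gradient. The two estimates close. Section 5 shows that errors do escape from exponentially small sets if either the nondegeneracy of switching or the third-derivative bound is dropped.

## 2. Related Work

Existing guarantees for neural HJ solvers are of several kinds. Pointwise residual bounds give error bounds [3, 4], but validating them by random covering is limited to low dimension [5]. Compactness assumptions give convergence under random collocation [6]. Residuals of monotone difference schemes admit a posteriori estimates [7], at the price of changing the loss. Scenario methods verify a learned tube by rollouts after training [8].

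Averaged losses are known to fail without further assumptions. Wang et al. [9] prove instability of the $L^2$ loss for a class of second-order HJB equations. Jimenez et al. [10] exhibit trained networks with small residuals and spurious kinks. Park and Tu [11] find experimentally that sampling along approximately optimal play greatly improves high-dimensional reachability solvers. Our theorem identifies coverage of optimal play as a sufficient sampling condition, though we do not analyze their adaptive algorithm.

The closest classical estimate is the $L^1$ stability theorem of Lin and Tadmor [12] for convex Hamiltonians. Gronwall arguments of that kind exponentiate a one-sided bound on the Hessian of the approximation. In reinforcement learning, bounds for residual-based methods usually assume coverage of all policies [13], which pessimism reduces to one policy [14]. For general zero-sum Markov games, Cui and Du [15] show that covering the equilibrium alone is insufficient. To our knowledge, Theorem 4.2 is the first dimension-polynomial bound for the plain averaged residual of a first-order game under equilibrium coverage alone.

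Using smoothness to make nonlinear errors superlinear goes back to Strang [16]. Related ideas appear in imitation learning [17] and reinforcement learning [18]. The proof of Theorem 4.4 uses standard semiconcavity [19] and sliding-paraboloid [20] arguments. Theorem 5.2 borrows the idea of cancelling an error by finer oscillations from Nash [21] and Källén [22].

## 3. Mathematical Background

### 3.1. HJ reachability and DeepReach

Consider $\dot x=f(x,u,d)$ in $\mathbb R^n$, with compact input sets and unsafe set $\{\ell\le0\}$. Let $H(x,p)=\max_u\min_d p\cdot f(x,u,d)$. The *residual* of a function $U(t,x)$ is
$$r[U]=\min\{\partial_tU+H(x,\nabla U),\ \ell-U\},$$
where $\nabla$ is the spatial gradient. The value function $V$ is the Lipschitz viscosity solution of $r[V]=0$ with $V(T,\cdot)=\ell$. It satisfies the equation wherever it is differentiable. The BRT is $\{V(0,\cdot)\le0\}$.

Collocation points are drawn with $t$ uniform on $[0,T]$ and, independently, $y\sim\mu$. We use the loss
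$$L(U)=\mathbb E\,\min\{1,\ |r[U](t,y)|+|U(T,y)-\ell(y)|\}.\tag{3.1}$$
The usual $L^1$, $L^2$ and sup-norm losses all control $L$, so our upper bounds apply to each. Errors are measured under a distribution $\nu$ of initial states.

We write the Hamiltonian as
$$H(x,p)=H_0(x,p)+\sum_{i=1}^m\kappa_i\,|p\cdot g_i(x)|,\qquad\kappa_i=\pm1,\tag{3.2}$$
where $H_0$ will be smooth near optimal play. Control-affine games with box constraints have this form. Inputs with smooth contributions go into $H_0$, and $m=0$ is allowed.

One parameter $N\ge2$ will dominate all constants. Throughout, $n,m,T,1/T\le N$, the function $f$ is continuous with $|f|\le N$, and $f,\ell$ are $N$-Lipschitz in $x$. Derivatives are measured in operator norm.

### 3.2. Regular optimal play

Let $E$ be a bounded open set of initial states, and put $E^\circ=\{x:B(x,1/N)\subset E\}$. Each $x\in E$ has a continuous optimal trajectory $X_t=X_t(x)$, with $X_0=x$, and a time of closest approach $\tau=\tau(x)\in[1/N,T]$. We freeze the trajectory afterward, so that $X_t=X_\tau$ for $t\ge\tau$. Define the tube
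$$\mathcal T=\{(t,y):0\le t\le T,\ |y-X_t(x)|<1/N\text{ for some }x\in E\}.$$
For $t\le\tau$, put $p_t=\nabla V(t,X_t)$ and $\sigma_i(t)=p_t\cdot g_i(X_t)$. With $\operatorname{sgn}0=0$, define near $X_\tau$
$$a=H(\cdot,\nabla\ell),\qquad b=\nabla_pH_0(\cdot,\nabla\ell)+\sum_i\kappa_i\operatorname{sgn}(\nabla\ell\cdot g_i)\,g_i.$$

**Assumption A.** There is an integer $k\ge0$ such that the following hold for every $x\in E$.

1. *Local smoothness.* On $\mathcal T$, the function $V$ is $C^{1,1}$, with first and second derivatives in $(t,x)$ bounded by $N$. Within distance $1/N$ of $(X_t,p_t)$, for $t\le\tau$, the functions $\ell,g_i,H_0$ are $C^3$. There, $g_i$ and all their derivatives of orders one to three are bounded by $N$.

2. *Simple switches.* The zero set $Z_i\subset[0,\tau]$ of $\sigma_i$ satisfies
$$|\sigma_i(t)|\ge N^{-1}\min\{1,\operatorname{dist}(t,Z_i)\}.$$
The sets $Z_i\setminus\{\tau\}$ are disjoint. Their elements, the *switching times*, are at least $1/N$ from each other and from $0$ and $\tau$. At all other times before $\tau$, $\dot X_t=\nabla_pH(X_t,p_t)$. The set $I=\{i:\tau\in Z_i\}$ has at most $k$ elements, and $\nabla\ell\cdot g_i\equiv0$ on $B(X_\tau,1/N)$ for $i\in I$.

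3. *Nondegenerate closest approach.* We have $(\ell-V)(t,X_t)\ge(\tau-t)^2/N$ on $[0,\tau]$, with equality at $\tau$. If $\tau<T$, then
$$c:=\Big(\nabla a\cdot b+\sum_{i\in I}\kappa_i|\nabla a\cdot g_i|\Big)(X_\tau)\ge1/N.$$

4. *Bounded sensitivity.* The map $X_t(\cdot)$ is $N$-Lipschitz on segments in $E$. For $t<\tau$, let $\Delta(t)$ be the distance from $t$ to the switching times and $\tau$, capped at $1$. If $|y-X_t|<\Delta(t)/N$, then $V$ is $C^3$ near $(t,y)$ and $|\nabla^3V(t,y)|\le N$. If $\Delta(t)>0$, there is a matrix $J_t$ with $|J_t^{-1}|\le N$ such that
$$|X_t(x+z)-X_t(x)-J_tz|\le N|z|^2\quad\text{when }|z|<\Delta(t)/N,\ x+z\in E.$$

This is a quantitative description of a field of extremals that crosses only simple transition surfaces. It excludes singular arcs. The set $I$ accommodates inputs that affect $\ell$ only at second order. For instance, the collision avoidance model of [2, 3] has two such steering inputs. No smoothness of $V$ is required outside $\mathcal T$.

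**Assumption B.** The measures $\mu$ and $\nu$ have densities. Their logarithms are locally $N$-Lipschitz on the spatial projection of $\mathcal T$ and on $E$, respectively. For every $t$ and every Borel set $A$,
$$\nu\{x\in E:\ t\le\tau(x),\ X_t(x)\in A\}\le N\mu(A).\tag{3.3}$$

**Definition 3.1.** A function $U\in C^3$ is *$N$-tame* if its first and second derivatives in $(t,x)$ are bounded by $N$ on $\mathcal T$, and
$$\int_E\int_0^{\tau(x)}|\nabla^3U(t,X_t(x))|\,dt\,d\nu(x)\le N.\tag{3.4}$$

By (3.3), the left side of (3.4) is at most $NT$ times the mean of $|\nabla^3U|$ over collocation points. All of these conditions persist when $N$ is increased.

## 4. Theoretical Guarantees

Below, $C$ denotes constants depending only on $k$. Proofs are in Appendix A. We first check that tameness is compatible with arbitrarily small loss, even when $V$ has shocks outside the tube and a discontinuous Hessian inside it.

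**Theorem 4.1 (existence).** Under Assumptions A and B, for every $\varepsilon>0$ there is an $N^C$-tame sinusoidal network $V_\theta$ with $L(V_\theta)\le\varepsilon$.

Our main result controls the value and its gradient along the whole optimal trajectory. Put
$$\operatorname{err}_U(x)=\sup_{0\le t\le\tau(x)}\big(|U-V|+|\nabla U-\nabla V|\big)(t,X_t(x)).$$

**Theorem 4.2 (convergence).** Suppose Assumptions A and B hold, and let $\gamma=1/(48k+241)$. If $\varepsilon>0$ and $U$ is $N$-tame with $L(U)\le\varepsilon$, then
$$\nu\{x\in E^\circ:\operatorname{err}_U(x)>\varepsilon^\gamma\}\le N^C\varepsilon^\gamma.$$

Now let $\widehat L$ be the average of the integrand in (3.1) over $K$ independent samples. Consider networks $V_\theta$ with $\theta\in[-B,B]^P$, for which this integrand is $\Lambda$-Lipschitz in $\theta$ in the maximum norm. For sinusoidal networks with inputs bounded by $N$, the chain rule gives $\log\Lambda=O(\text{depth}\cdot\log(NP(2+B)))$.

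**Theorem 4.3 (sample complexity).** Suppose Assumptions A and B hold. Let $\alpha\in(0,1)$ and
$$K\ge(N/\alpha)^C\,P\log(2+B\Lambda).$$
With probability at least $1-\alpha$, every $N$-tame $V_\theta$ with $\widehat L(V_\theta)\le(\alpha/N)^C$ satisfies
$$\nu\{x\in E^\circ:\operatorname{err}_{V_\theta}(x)>\alpha\}\le\alpha.$$
Outside this exceptional set, the learned BRT correctly classifies every $x\in E^\circ$ with $|V(0,x)|>\alpha$.

One might suspect that shocks force $N$ to be exponentially large in high dimension. For Assumption A in the following class, they do not.

**Theorem 4.4 (most states are regular).** Let $H(x,p)=\min_dp\cdot f(x,d)$, with convex velocity sets. Suppose that, for some $R\ge2$:

- $f$, and the $x$-derivatives of $f$ and $\ell$ of orders one to three, are continuous and bounded by $R$;
- $H$ is $C^3$ on $\{p\ne0\}$, with derivatives up to order three bounded by $R$ on $\{|p|=1\}$;
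- $H(x,\nabla\ell(x))\le-1/R$ for all $x$, and $1/R\le T\le R$;
- $\nu$ has a density whose logarithm is $R$-Lipschitz on $\mathbb R^n$.

Then for each $\alpha\in(0,1)$, Assumption A holds with $m=k=0$ on a set $E$ with $\nu(E^\circ)\ge1-\alpha$, and with $N=C_R(n/\alpha)^C$. Here $C_R$ depends only on $R$.

**Remark 4.5.** Coverage and tameness remain hypotheses, even in the setting of Theorem 4.4. If optimal play strongly contracts volume, a uniform sampler may satisfy (3.3) only with exponentially large $N$. Global derivative bounds on the network imply tameness. If the network resolves a shock, however, checking tameness requires knowing that its sharp layer avoids $\mathcal T$.

## 5. Counterexamples

In both examples, $x=(x_0,z)\in\mathbb R\times\mathbb R^{n-1}$, $T=1$ and $\ell=x_0$. The measure $\mu$ is uniform on $[-1,1]^n$, and $\nu$ is uniform on $[\frac14,\frac12]\times[-1,1]^{n-1}$. The value function is affine:
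$$V=x_0-(1-t)/2.$$
The input $u=0$ is optimal, and its trajectories satisfy (3.3) with constant $8$. The functions constructed can be approximated by sinusoidal networks in $C^3$ on the cube, to any accuracy.

The first example violates Assumption A(2). It shows that a classical solution and a very smooth network do not suffice, even for the sampled sup-norm loss.

**Theorem 5.1 (ties).** Let $\dot x_0=-\frac12$ and $\dot z=u\in[-1,1]^{n-1}$. There is a smooth $U$, whose derivatives of orders one to three are bounded independently of $n$, with $U(0,\cdot)=V(0,\cdot)+\frac18$ on the whole cube. With probability at least $1-Ke^{-(n-1)/8}$, its residual and terminal error vanish at all $K$ samples.

The second example satisfies every hypothesis of Theorem 4.2 except (3.4).

**Theorem 5.2 (two derivatives are not enough).** Let $\dot x_0=-\frac12(1+|u|^2)$ and $\dot z=u$, with $|u|\le1$. For large $n$, Assumptions A and B hold with $m=k=0$, $N=n^2$ and $\nu(E^\circ)\ge\frac12$. Nevertheless, for every integer $J\ge1$ there are arbitrarily large $n$ and smooth $U$, with first and second derivatives bounded by $n^2$, such that
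$$L(U)\le n^{-J},\qquad U(0,\cdot)-V(0,\cdot)\ge1/n\ \text{ everywhere}.$$

Thus Theorem 4.2 is false without (3.4), whatever constants $C$ and $\gamma>0$ are chosen.

## 6. Conclusions and Future Work

For tame networks, the averaged DeepReach loss controls the error along regular, covered optimal play, with polynomial dependence on all the stated constants. Tied inputs or uncontrolled third derivatives can destroy this guarantee.

We have not bounded the size of the network in Theorem 4.1, nor shown that an optimizer finds it. Our exponents are unoptimized and far from practical. Improving them, treating singular arcs, and proving coverage for adaptive samplers such as that of [11] remain open.

## Appendix A. Technical Proofs

In Sections A.1 and A.2, $A\lesssim B$ and $A=O(B)$ mean $|A|\le N^CB$, and "Lipschitz" means with constant $O(1)$. Since $|f|\le N$, optimal trajectories have speed at most $N$. Each has $O(1)$ switching times.

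### A.1. Existence

*Proof of Theorem 4.1.* For small $s>0$, let $V^s$ be the convolution of $V(s+(1-2s/T)t,x)$ with a product mollifier supported in $[-s,s]^{n+1}$. As $s\to0$, we have $V^s\to V$ uniformly, and the first derivatives converge locally in $L^1$. Since $r[V]=0$ almost everywhere and $\mu$ has a density, $L(V^s)\to0$.

On the tube of radius $1/(2N)$, the first two derivatives of $V^s$ are $O(1)$, and $|\nabla^3V^s|\lesssim1/s$. By A(4), $|\nabla^3V^s(t,X_t)|\le N$ unless $\Delta(t)\lesssim s$. These exceptional times have total length $O(s)$, so the integral in (3.4) is $O(1)$.

Finally, cut off $V^s$ outside a large box, extend it periodically, and approximate it in $C^3$ by a trigonometric polynomial. This is a sinusoidal network with one hidden layer. The region outside the box contributes at most its $\mu$-measure to $L$. ∎

### A.2. Convergence

Fix an $N$-tame $U$, and write $r=r[U]$ and $w=U-V$. Choose $0<\eta\le N^{-C_0}$ and put
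$$\delta=\eta^{3/2},\qquad h=\eta^{1/5}.$$
The constant $C_0=C_0(k)$ is chosen last, so that $N^C\eta^{1/20}$ is small for each of the finitely many exponents $C$ below. Along an optimal trajectory, write
$$W(t)=w(t,X_t),\qquad q(t)=\nabla w(t,X_t),\qquad\hat\sigma_i(t)=\sigma_i(t)+q(t)\cdot g_i(X_t).$$

Call $x\in E$ *clean* if $|r(t,y)|\le\varrho:=N^{C}\delta^8$ at the following points, where all coefficients range over $[-\eta,\eta]$ and $e_l$ denotes a coordinate vector:

- $t\le\tau$, and $y=X_t+\xi e_l$ or $y=X_t+\xi g_i(X_t)$;
- $t\ge\tau-\eta$, and $y=X_\tau+\xi_0b(X_\tau)+\sum_{i\in I}\xi_ig_i(X_\tau)+\xi' e_l$.

At points of the second kind we also require $|U(T,y)-\ell(y)|\le\varrho$. The dimensions of these families do not depend on $n$.

**Lemma A.1.** For a suitable constant in $\varrho$, the states that are not clean have $\nu$-measure $O(L(U)\eta^{-12(k+5)})$.

*Proof.* Let $\mathcal B$ consist of those $y$ for which either $|U(T,y)-\ell(y)|>\delta^8$, or $|r(t,y)|>\delta^8$ at some point of the tube of radius $1/(2N)$. In the latter case, the Lipschitz bound on $r$ gives $|r(\cdot,y)|>\delta^8/2$ on an interval of length $\gtrsim\delta^8$. Hence $\mu(\mathcal B)\lesssim L(U)\delta^{-16}$.

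Fix a time $t_0$, at most $k+2$ fields $v_j$ among $e_l,g_i,b$, and coefficients $|\xi_j|\le\eta$. Put $\Psi(y)=y+\sum_j\xi_jv_j(y)$. Let $\Omega$ be the $\eta$-neighborhood of the points $X_{t_0}(x)$ with $t_0\le\tau(x)$. If $b$ is used, retain only those $x$ with $\tau(x)\le t_0+\delta^8$.

The fields are $C^1$ with bounds $O(1)$ on a ball of radius $\gtrsim1$ around each point of $\Omega$. Two points with the same image are within $O(\eta)$ of each other, so $\Psi$ is injective on $\Omega$. Its Jacobian is at least $1/2$, and the densities of $\mu$ at $y$ and $\Psi(y)$ differ by a factor of at most $2$. Thus $\mu(\Omega\cap\Psi^{-1}\mathcal B)\le4\mu(\mathcal B)$. By (3.3), the retained $x$ with $\Psi(X_{t_0}(x))\in\mathcal B$ have measure at most $4N\mu(\mathcal B)$.

Take a union over the choices of fields and over $t_0,\xi_j\in\delta^8\mathbb Z$. There are $O(\delta^{-8(k+3)})$ choices. Outside this union, every $y$ in the definition of clean is within $O(\delta^8)$ of a point outside $\mathcal B$. The Lipschitz bounds finish the proof. ∎

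We start the error estimate at the closest approach.

**Lemma A.2.** If $x$ is clean, then at $t=\tau-\delta$,
$$|W|\lesssim\delta^3,\qquad|q|\lesssim\delta,\qquad|q\cdot g_i|\lesssim\delta^{3/2}\quad(i\in I).$$

*Proof.* Put $v=U-\ell$. Since $\ell-V\ge0$ vanishes at $(\tau,X_\tau)$, we have $p_\tau=\nabla\ell(X_\tau)$. If $\tau<T$, then also $\partial_tV=0$ there, and therefore $a(X_\tau)=0$.

*Step 1.* Let $y$ be a point of the second family with $\xi'=0$ and $a(y)\ge\delta^3$. We claim that
$$|v(t,y)|\le\varrho,\qquad|\nabla v(t,y)|\lesssim\delta^4\qquad(\tau-\eta\le t\le T).\tag{A.1}$$
Consider $y$ and the points $y+\delta^4e_l$. At each, $v\le-r\le\varrho$. Suppose $v\ge-2\varrho$ at all of them on $[t_1,T]$. Difference quotients give $|\nabla v|\lesssim\delta^4$ there, so $H(\cdot,\nabla U)\ge\delta^3/2$. Wherever $v<-\varrho$, the residual must equal $\partial_tU+H$, which forces $\partial_tv<0$. Since $v(T,\cdot)\ge-\varrho$, it follows that $v\ge-\varrho$ on $[t_1,T]$. Continuation in $t_1$ proves (A.1).

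*Step 2.* Freeze $b,g_i$ at $X_\tau$, and use the coordinates
$$(s,\xi)\mapsto\Big(\tau+s,\ X_\tau+sb+\sum_{i\in I}\xi_ig_i\Big),\qquad|s|,|\xi|\lesssim\delta,\quad\tau+s\le T.$$
On this patch $|\nabla v|\lesssim\delta$. For $\tau=T$ this follows from difference quotients of the terminal error. For $\tau<T$, the bound $c\ge1/N$ supplies a point within $O(\delta)$ of $X_\tau$ to which (A.1) applies. Taylor expansion of (3.2) now gives
$$\partial_tU+H(\cdot,\nabla U)=\partial_sv+\sum_{i\in I}\kappa_i|\partial_{\xi_i}v|+a+O(\delta^2).\tag{A.2}$$
Define $c$ by the formula in A(3) also when $\tau=T$. At a point with $-3\delta\le s\le0$ and $|\xi_i|\le3\delta$, let $a_0$ be the value of $a$. We claim that
$$v=\min_{0\le\vartheta\le T-\tau-s}\big(a_0\vartheta+\tfrac12c\vartheta^2\big)+O(\delta^3).\tag{A.3}$$
The minimizer is $O(\delta)$, because either $\tau=T$, or $|a_0|\lesssim\delta$ and $c\ge1/N$.

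Let $\chi_i$ be $\delta^{-2}\partial_{\xi_i}v$ clipped to $[-1,1]$, so that $\chi_i\partial_{\xi_i}v\ge|\partial_{\xi_i}v|-\delta^2$. Let $\chi_i^*=\operatorname{sgn}(\nabla a\cdot g_i)(X_\tau)$. We follow two paths with $\dot s=1$.

For the upper bound, take $\dot\xi_i=\chi_i$ when $\kappa_i=1$, and $\dot\xi_i=-\chi_i^*$ otherwise. Then $\dot a\le c+O(\delta)$. The left side of (A.2) is at least $r$, so $\dot v\ge-a-O(\delta^2)$. Integrate for the minimizing time, and use $v\le\varrho$ at the endpoint.

For the lower bound, take $\dot\xi_i=\chi_i^*$ when $\kappa_i=1$, and $\dot\xi_i=-\chi_i$ otherwise. Then $\dot a\ge c-O(\delta)$. Stop as soon as $v\ge-\varrho$. This happens within time $O(\delta)$, by the terminal bound or by (A.1). Before stopping, the left side of (A.2) equals $r$, so $\dot v\le-a+O(\delta^2)$. Integration proves (A.3).

*Step 3.* Steps 1 and 2 use only $C^{1,1}$ bounds, so (A.3) also holds for $V-\ell$. Thus $|w|\lesssim\delta^3$ on the smaller patch. Differences with step $\delta^{3/2}$ give $|\partial_{\xi_i}w|\lesssim\delta^{3/2}$ at the points $s=-\delta$, $\xi_i=\pm\delta$. One of these is within $O(\delta^2)$ of $(\tau-\delta,X_{\tau-\delta})$. Since $|\nabla w|\lesssim\delta$ nearby, the lemma follows. ∎

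Call a time *matched* if, at $(t,X_t)$, both $\ell-U$ and $\ell-V$ exceed $\delta^3$, and each pair $\sigma_i,\hat\sigma_i$ has a common sign and moduli exceeding $\delta^3$. This is an open condition.

**Lemma A.3.** Let $x$ be clean. Suppose all times in $(t_0,t_1]\subset[0,\tau]$ are matched, $t_1-t_0\le2h$, and $|q(t_1)|\lesssim\delta$. Then, on $[t_0,t_1]$,
$$|q(t)-q(t_1)|\lesssim\delta(t_1-t)+\delta^4,\qquad|W(t)-W(t_1)|\lesssim\delta^2(t_1-t).$$

*Proof.* Since $q$ is Lipschitz, $|q|\lesssim h$, so we remain where $H_0$ is smooth. At $y_t=X_t$ and $y_t=X_t+\delta^4e_l$, the obstacle is inactive for both $U$ and $V$. Both use the same smooth branch $G$ of (3.2). Subtracting their equations gives
$$\frac d{dt}w(t,y_t)=-(D\cdot\nabla w)(t,y_t)+O(\delta^8),$$
where
$$D(t,y)=\int_0^1\nabla_pG(y,\nabla V+s\nabla w)\,ds-\dot X_t.$$
Both $D$ and $\nabla w$ are Lipschitz in $y$, and both are $O(|q|)$ at $X_t$. Hence $|\dot W|\lesssim|q|^2+\delta^8$. Also, the vector $\tilde q$ with entries $\delta^{-4}[w(t,X_t+\delta^4e_l)-W(t)]$ satisfies
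$$|\tilde q-q|\lesssim\delta^4,\qquad|\dot{\tilde q}|\lesssim|\tilde q|+\delta^4.$$
Over time $2h$ the Gronwall factor is at most $2$, which gives both estimates. ∎

The next lemma shows that the network cannot miss a switch.

**Lemma A.4.** Let $x$ be clean, and let $t_*\in Z_i$ be a switching time with $|W(t_*)|+|q(t_*)|\lesssim\delta$. Then $\dot\sigma_i$ is Lipschitz within $1/N$ of $t_*$, and $\beta=\dot\sigma_i(t_*)$ satisfies $|\beta|\ge1/N$. Moreover, for some $S$ with $\delta\le S\lesssim\delta$,
$$\operatorname{sgn}(\beta)\,\hat\sigma_i(t_*-S)\le-|\beta|S/4.$$

*Proof.* Near the switch, $H=G+\kappa_i|p\cdot g_i|$ with $G$ smooth. By A(4), $(X_t,p_t)$ solves Hamilton's equations on each side of $t_*$. The contributions of input $i$ to $\dot\sigma_i$ cancel, leaving
$$\dot\sigma_i=p_t\cdot(\nabla g_i)\nabla_pG-\nabla_xG\cdot g_i.$$
Together with A(2), this proves the first two claims.

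Freeze $G$, $g_i$ and their derivatives at $(X_{t_*},p_{t_*})$. Put $z=s\nabla_pG+\xi g_i$ and $\tilde U(s,\xi)=U(t_*+s,X_{t_*}+z)$, for $|s|,|\xi|\lesssim\delta$. Define
$$\Sigma=\partial_\xi\tilde U+p_{t_*}\cdot(\nabla g_i)z,\qquad A=\partial_s\tilde U+G-p_{t_*}\cdot\nabla_pG+\nabla_xG\cdot z.$$
Then $\partial_s\Sigma-\partial_\xi A=\beta$ exactly. Up to $O(\delta^2)$, the functions $\Sigma$ and $A$ equal the unfrozen quantities $\nabla U\cdot g_i$ and $\partial_tU+G(\cdot,\nabla U)$.

Every point of this patch is within $O(\delta^2)$ of a point of the first clean family, and the obstacle is inactive. Therefore $A=-\kappa_i|\Sigma|+O(\delta^2)$. Multiply $\Sigma$ by $\operatorname{sgn}\beta$ and $\xi$ by $\kappa_i\operatorname{sgn}\beta$. We may then assume
$$\partial_s\Sigma+\partial_\xi\big(|\Sigma|+O(\delta^2)\big)=\beta>0.$$
For $s<0$, the optimal trajectory is within $O(\delta^2)$ of the line $\xi=-s$. The averages $M_\pm(s)=\omega^{-1}\int_0^\omega\Sigma(s,\xi_0\pm s+\zeta)\,d\zeta$ satisfy
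$$M_\pm'=\beta-\omega^{-1}\big[\,|\Sigma|\mp\Sigma\,\big]_{\zeta=0}^{\zeta=\omega}+O(\delta^2/\omega).\tag{A.4}$$

First use $M_+$ with $\xi_0=0$ and $\omega=\delta$. As long as $\Sigma\ge-\delta^{5/4}$ on the averaging segment, (A.4) gives $M_+'\ge\beta/2$. Since $M_+(0)=O(\delta)$, this can persist backward only for time $O(\delta)$. So there is a point within $O(\delta)$ of the origin at which $\Sigma<-\delta^{5/4}$.

Now use $M_-$ on the line through that point, with $\omega=\delta^{3/2}$. Initially $M_-\le-\delta^{5/4}/2$. While $M_-\le-\delta^{5/4}/4$, the Lipschitz bound makes $\Sigma$ negative on the averaging segment. The bracket in (A.4) then vanishes, so $M_-'\ge\beta/2$. Thus $M_-$ keeps decreasing backward in time.

This line is within $O(\delta)$ of $\xi=-s$. Hence $\Sigma(-S,S)\le-\beta S/2+O(\delta)$, with a constant independent of $S$. Take $S=N^C\delta$ with $C$ large enough. ∎

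**Lemma A.5.** Let $x$ be clean.

(i) On $[\tau-h,\tau-\delta]$, we have $|q|\lesssim\delta$ and $|W|\lesssim\delta^2$.

(ii) Let $t_1\le\tau-h/4$ be at least $\eta^{1/4}$ from every switching time. Suppose $|W(t_1)|\le\eta^{5/2}$ and $|q(t_1)|\lesssim\delta$. Then $|q|\lesssim\delta$ and $|W-W(t_1)|\lesssim\delta^2$ on $[t_1-h,t_1]\cap[0,T]$.

*Proof.* (i) By Lemma A.2, the time $\tau-\delta$ is matched. Suppose $(t,\tau-\delta]$ is matched, and put $\vartheta=\tau-t\in[\delta,h]$. Lemmas A.2 and A.3 give
$$|W(t)|\lesssim\delta^2\vartheta,\qquad|q(t)|\lesssim\delta,\qquad|q(t)\cdot g_i|\lesssim\delta^{3/2}+\delta\vartheta\quad(i\in I).$$
On the other hand, $\ell-V\ge\vartheta^2/N$. Also $|\sigma_i|\ge\vartheta/N$ for $i\in I$, and $|\sigma_i|\gtrsim1$ otherwise. So $t$ is matched, and continuation proves (i).

(ii) For $t\le t_1$ we have $\ell-V\gtrsim h^2$. If $[t_1-2h,t_1]$ contains no switching time, then every $|\sigma_i|\gtrsim\eta^{1/4}$ on the interval in question, and the same continuation applies.

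Otherwise it contains exactly one switching time $t_*\in Z_i$. Continuation applies down to $t_*+S'$ for some $S'=O(\delta)$. The Lipschitz bounds then give the hypothesis of Lemma A.4. On $[t_*-S,t_*+S']$, we have $|q|\lesssim\delta$ and the obstacle is inactive. There $|\dot W|\le|r|+2N|q|\lesssim\delta$, so $W$ changes by $O(\delta^2)$.

By Lemma A.4, the time $t_*-S$ is matched. Going back a further time $\vartheta\le h$ through matched times, $\operatorname{sgn}(\beta)\sigma_i$ decreases by at least $|\beta|\vartheta/2$, whereas $q\cdot g_i$ changes by $O(\delta\vartheta+\delta^4)$. So matching persists, and Lemma A.3 finishes the proof. ∎

Iterating Lemma A.5 by itself would multiply the gradient bound by $N^C$ at every step. We reset that bound using the stencil
$$\mathcal S=\{0,\ \pm e_l,\ e_l+e_j\ (l<j)\}.$$
For $x\in E^\circ$ and $|z|\le2\eta$, conditions A(3) and A(4), evaluated at the earlier stopping time, give
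$$|\tau(x+z)-\tau(x)|\lesssim|z|^{1/2}.\tag{A.5}$$
Define
$$\mathcal R(t,x)=\sum_{\zeta\in\mathcal S}\int_0^1|\nabla^3U(t,X_t(x+s\eta\zeta))|\,\mathbf 1_{\{t\le\tau(x+s\eta\zeta)\}}\,ds.$$
Call $t\le\tau(x)-h/2$ *good* if $\mathcal R(t,x)\le\eta^{-1/2}$ and $t$ is at least $\eta^{1/4}$ from the switching times of every $x+\eta\zeta$, $\zeta\in\mathcal S$.

**Lemma A.6.** Let $t$ be good, and put $Y_\zeta=X_t(x+\eta\zeta)$. If $|w(t,Y_\zeta)|\le\eta^{5/2}$ for all $\zeta\in\mathcal S$, then $|\nabla w(t,Y_\zeta)|\lesssim\delta$ for all $\zeta\in\mathcal S$.

*Proof.* Let $\Pi$ be the quadratic Taylor polynomial of $w(t,\cdot)$ at $Y_0$. The curve $s\mapsto X_t(x+s\eta\zeta)$ has speed $O(\eta)$. By A(4) and (A.5), $\nabla^2w$ varies along it by $O(\eta(\mathcal R+1))=O(\eta^{1/2})$. Integrating twice along the curve gives
$$|\nabla(w-\Pi)(Y_\zeta)|\lesssim\eta^{3/2},\qquad|(w-\Pi)(Y_\zeta)|\lesssim\eta^{5/2}.$$

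Let $\tilde\Pi(z)=\Pi(Y_0+\eta J_tz)$, and let $\|\tilde\Pi\|$ be the largest modulus of its coefficients. Solving for the coefficients gives $\|\tilde\Pi\|\le4\max_{\mathcal S}|\tilde\Pi|$. By A(4), $Y_\zeta=Y_0+\eta J_t(\zeta+O(\eta))$. Consequently
$$\|\tilde\Pi\|\lesssim\eta^{5/2}+\eta\|\tilde\Pi\|.$$
Absorbing the last term and using $|J_t^{-1}|\le N$, we obtain $|\nabla\Pi(Y_\zeta)|\lesssim\eta^{3/2}=\delta$. ∎

*Proof of Theorem 4.2.* Translating a point of $E^\circ$ by at most $2\eta$ changes the density of $\nu$ by a factor of at most $2$. Thus (3.4) gives $\int_{E^\circ}\int_0^T\mathcal R\,dt\,d\nu\lesssim1$. By Markov's inequality and Lemma A.1, all $x\in E^\circ$ outside a set of measure
$$O\big(\eta^{1/4}+\varepsilon\eta^{-12(k+5)}\big)\tag{A.6}$$
have two properties: every $x+\eta\zeta$ is clean, and $\int_0^T\mathcal R(t,x)\,dt\le\eta^{-1/4}$. Fix such an $x$.

The times in $[0,\tau-h/2]$ that are not good have total length $O(\eta^{1/4})$, which is less than $h/4$. Choose a good time $t_1\in[\tau-3h/4,\tau-h/2]$. Then choose good times $t_{j+1}\in[t_j-h,t_j-h/2]$ until one is at most $h$. There are $O(1/h)$ of them.

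By (A.5) and Lemma A.5(i), $|W(t_1)|\lesssim\delta^2$ on every stencil trajectory. Suppose $|W(t_j)|\le\eta^{5/2}$ on all of them. Lemma A.6 gives $|q(t_j)|\lesssim\delta$, with a constant independent of $j$. By Lemma A.5(ii), each $W$ changes by $O(\delta^2)$ during the next step. The accumulated error is at most
$$O(\delta^2/h)=O(\eta^{14/5})<\eta^{5/2},$$
so the induction continues to time zero. The Lipschitz bounds cover $[\tau-\delta,\tau]$. Therefore $\operatorname{err}_U(x)\lesssim\delta$, and in particular $\operatorname{err}_U(x)\le\eta$.

Take $\eta=\varepsilon^{4\gamma}$. Both terms in (A.6) then equal $\varepsilon^\gamma$. If this $\eta$ exceeds $N^{-C_0}$, the theorem is trivial for large $C$. ∎

### A.3. Sample complexity and typical regularity

*Proof of Theorem 4.3.* Put $\varepsilon=(\alpha N^{-C_1})^{1/\gamma}$, where $C_1$ is the constant in Theorem 4.2. Take an $\varepsilon/(8\Lambda)$-net of $[-B,B]^P$ with at most $(2+16B\Lambda/\varepsilon)^P$ points. At each net point, Hoeffding's inequality gives $L\le\widehat L+\varepsilon/4$ except with probability $e^{-K\varepsilon^2/8}$. For the stated $K$, a union bound gives $L\le\widehat L+\varepsilon/2$ for all $\theta$, with probability at least $1-\alpha$. Apply Theorem 4.2. ∎

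*Proof of Theorem 4.4.* The feedback velocity $\nabla_pH(x,\nabla\ell)$ decreases $\ell$ at rate at least $1/R$. Hence $V(t,y)$ is the least terminal value of $\ell$ reachable from $(t,y)$, and $\ell-V\ge(T-t)/R$. This gives A(3) with $\tau=T$.

Let $(Y_t(z),Q_t(z))$ solve Hamilton's equations with terminal value $(z,\nabla\ell(z))$. We have $1/C_R\le|Q_t|\le C_R$, so the first two derivatives of these maps in $(t,z)$ are bounded by $C_R$. The first two spatial derivatives of each open-loop flow and its inverse are bounded likewise. Therefore $V(t,\cdot)$ is $C_R$-Lipschitz and $C_R$-semiconcave. If $z$ is an optimal endpoint for $(t,y)$, the maximum principle gives $y=Y_t(z)$, and $Q_t(z)$ is a supergradient of $V(t,\cdot)$ at $y$.

For $M\ge1$, let $F$ be the closed set of points that minimize $V(0,\cdot)+\frac M2|\cdot-y|^2$ for some $y$. On $F$, the $(M+C_R)$-semiconcave function $V(0,\cdot)+\frac M2|\cdot|^2$ touches its convex envelope, whose gradient is $(M+C_R)$-Lipschitz. So
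$$x\mapsto y=x+\nabla V(0,x)/M$$
is a $(1+C_R/M)$-Lipschitz map from $F$ onto $\mathbb R^n$. It moves points by at most $C_R/M$. The area formula gives $1\le e^{C_Rn/M}\nu(F)$. Taking $M=C_Rn/\alpha$ with a larger constant, we get $\nu(F)\ge1-\alpha/2$.

Fix $x\in F$ with optimal trajectory $X_t=Y_t(z)$. Let $\phi$ be the flow of its open-loop control from time $0$ to $t$. Then $V(t,y)\ge V(0,\phi^{-1}(y))$, with equality at $X_t$. Thus a paraboloid of opening $C_RM$ touches $V(t,\cdot)$ from below at $X_t$. Together with semiconcavity, this gives
$$|V(t,y)-V(t,X_t)-Q_t(z)\cdot(y-X_t)|\le C_RM|y-X_t|^2.$$
Testing the supergradient inequality at distance $|y-X_t|$ from $y$ shows that every supergradient at $y$ is within $C_RM|y-X_t|$ of $Q_t(z)$. By Hamilton's equations, every optimal endpoint $z'$ for $(t,y)$ then satisfies
$$|z'-z|\le C_RM|y-X_t|.$$

Since $Y_t(z')=y$, letting $y\to X_t$ shows that $\nabla Y_t(z)$ is invertible, with inverse bounded by $C_RM$. Hence $Y_t$ is invertible on $B(z,1/(C_RM))$. For $|y-X_t|<1/(C_RM^2)$, all optimal endpoints lie in this ball. There
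$$V=\ell\circ Y_t^{-1},\qquad\nabla V=Q_t\circ Y_t^{-1},\qquad\partial_tV=-H(\cdot,\nabla V),$$
and the optimal flow is $Y_t\circ Y_0^{-1}$. These formulas give A(1) and A(4) with constants $C_RM^C$. Condition A(2) holds because $m=0$. Let $E$ be the $1/(C_RM^3)$-neighborhood of a sufficiently large bounded part of $F$, and take $N=C_RM^C$. ∎

### A.4. Counterexamples

*Proof of Theorem 5.1.* Put $m=n-1$. Choose a smooth nondecreasing $\psi$ that vanishes on $(-\infty,\frac18]$ and equals $1$ on $[\frac14,\infty)$. Choose a smooth nonincreasing $\phi$ with $\phi(0)=\frac18$ that vanishes on $[\frac14,\infty)$. Set
$$U=V+\phi\Big(\frac1m\sum_{i=1}^m\psi\big(|z_i|-(1-t)\big)\Big).$$
The derivative bounds and the value at $t=0$ are immediate. Since $H=-p_0/2+\sum_{i\ge1}|p_i|$ and $\phi'\le0\le\psi'$, we have $\partial_tU+H(\nabla U)=0$ everywhere. For $t\le\frac34$ we also have $U\le\ell$, so $r[U]=0$.

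For $t\ge\frac34$, we have $U=V$ whenever at least $m/4$ coordinates satisfy $|z_i|\ge\frac12$. By Hoeffding's inequality this fails with probability at most $e^{-m/8}$. A union bound over the samples finishes the proof. ∎

*Proof of Theorem 5.2.* When $p_0>0$ and $|p|\le p_0$, the Hamiltonian is $H(p_0,p)=-p_0/2+|p|^2/(2p_0)$. The assumptions hold with
$$E=(\tfrac14,\tfrac12)\times(-1+N^{-1},1-N^{-1})^{n-1}.$$
Fix $J$, let $n=JD+1$, and let $D\to\infty$. We seek $U=V+w(t,z)$ with $\partial_tw+\frac12|\nabla w|^2$ small at most points. Call a quantity *polylogarithmic* if it is bounded by a constant times a power of $\log D$.

*Step 1: a periodic function with unit gradient at most points.* On $\mathbb R^D$, put $S(z)=D^{-1/2}\sum_l\cos z_l$. Then $|\nabla^2S|\le D^{-1/2}$. Suppose $|S(z)|<2c_0\sqrt D$ and $|\nabla S(z)|>\frac12$, where $c_0$ is a small absolute constant. On $B(z,\sqrt D/4)$ we have $|\nabla S|\ge\frac14$, so $\{S=0\}$ is within $8c_0\sqrt D$ of $z$. The Hessian bound makes the nearest point unique and nondegenerate. The signed distance to $\{S=0\}$ is therefore smooth near $z$, with bounded Hessian.

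Multiply this distance by smooth cutoffs in $S/\sqrt D$ and $|\nabla S|^2$. These are averages of independent bounded terms, with means $0$ and $\frac12$. We obtain a smooth $2\pi$-periodic $\Phi$ with $|\Phi|\le\sqrt D$ and absolutely bounded first and second derivatives. By Hoeffding's inequality, $|\nabla\Phi|=1$ outside an exponentially small fraction of the torus.

*Step 2: a cascade in $J$ variables.* Put $\omega=1/D$. For a function of $(t,s_1,\dots,s_j)$, write $g=\tilde O(A)$ if $g/A$ and each of its derivatives in $t$ and the variables $s_i/\omega^i$ are polylogarithmic.

For $0\le j\le J$ we construct $F_j$ on $[0,1]\times\prod_{i\le j}\{|s_i|\le\omega^i/\Lambda_j\}$, with $\Lambda_j$ polylogarithmic. We also construct a compact set $I_j$ inside an open set $O_j\subset(0,1)$, both independent of $D$. They satisfy:

- $F_j=\tilde O(1)$, $F_j(1,\cdot)=0$ and $F_j(0,\cdot)\ge1$;
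- $\partial_{s_i}F_j=\tilde O(\omega^{i-1})$ everywhere, and $\partial_{s_i}F_j=\tilde O(\omega^i)$ for $t\in O_j$;
- $R_j:=\partial_tF_j+\frac12|\nabla F_j|^2$ is $\tilde O(\omega^{2j})$ and vanishes for $t\notin I_j$.

Start with a smooth step function $F_0(t)$, with $I_0=[\frac13,\frac23]$ and $O_0=(0,1)$. Given $F_j$, choose $\psi,\zeta\in C_c^\infty(O_j;[0,1])$ with $\psi=1$ near $I_j$ and $\zeta=1$ near $\operatorname{supp}\psi$. Choose a polylogarithmic $B_j\ge1$ with $|R_j|\le B_j\omega^{2j}/2$, and put
$$\lambda(t)=\omega^{j+1-\psi(t)},\qquad e(t)=B_j\lambda(t)^2.$$
Then $e-R_j\ge\lambda^2/2$. For $t$ near $\operatorname{supp}\zeta$, solve the Cauchy problem
$$\partial_tG+\nabla F_j\cdot\nabla G+\tfrac12|\nabla G|^2=e-R_j,\qquad G|_{s_{j+1}=0}=0,\quad\partial_{s_{j+1}}G>0.$$

To do so near a time $t_0$, put $\lambda_0=\lambda(t_0)\in[\omega^{j+1},\omega^j]$. Rescale by $G=\lambda_0^2\Gamma$, $s_{j+1}=\lambda_0s'$ and $s_i=\omega^is_i'$. The equation becomes
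$$\Gamma_t+\sum_{i\le j}\Big(\frac{\partial_{s_i}F_j}{\omega^i}\,\Gamma_{s_i'}+\frac{\lambda_0^2}{2\omega^{2i}}\,\Gamma_{s_i'}^2\Big)+\tfrac12\Gamma_{s'}^2=\frac{e-R_j}{\lambda_0^2}.$$
On a time interval of inverse polylogarithmic length, $\lambda/\lambda_0\in[\frac12,2]$. There all coefficients are $\tilde O(1)$, and the right side is at least $\frac18$. The problem is thus uniformly noncharacteristic.

After halving the box, the method of characteristics gives a solution $\Gamma=\tilde O(1)$ on an inverse polylogarithmic range of $s'$. The local solutions agree by uniqueness. So $G$ is defined on a box of the required form, and locally
$$G=\tilde O(\lambda_0^2),\qquad\partial_{s_{j+1}}G=\tilde O(\lambda_0),\qquad\partial_{s_i}G=\tilde O(\lambda_0^2/\omega^i)\quad(i\le j).$$

Set $F_{j+1}=F_j+\int_t^1\zeta e\,dt'+\zeta G$. Direct substitution gives
$$R_{j+1}=\zeta'G-\tfrac12\zeta(1-\zeta)|\nabla G|^2.$$
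Let $I_{j+1}$ be the closure of $\{0<\zeta<1\}$, and let $O_{j+1}=O_j\setminus\operatorname{supp}\psi$. On $O_{j+1}$ we have $\lambda=\omega^{j+1}$, so all three properties hold for $j+1$.

*Step 3: lifting to $\mathbb R^n$.* Split $z$ into blocks $z^1,\dots,z^J\in\mathbb R^D$, and put
$$w(t,z)=\kappa^2F_J\Big(t,\ \rho_1\Phi\Big(\frac{z^1}{\kappa\rho_1}\Big),\dots,\rho_J\Phi\Big(\frac{z^J}{\kappa\rho_J}\Big)\Big).$$
Choose $\kappa\le1$, with $1/\kappa$ polylogarithmic, so that $|\nabla w|\le1$ and $|\partial_tw|\le\frac12$. These bounds do not depend on the $\rho_i$. Choose $\rho_i$ between $\omega^i/(2\Lambda_J\sqrt D)$ and $\omega^i/(\Lambda_J\sqrt D)$, with $1/(\kappa\rho_i)\in\pi\mathbb Z$. The argument of each $\Phi$ is then uniform on the torus under $\mu$.

The second derivatives of $w$ are at most $D^{3/2}$ times a polylogarithmic factor, hence at most $n^2$. We have $w(1,\cdot)=0$, $U\le\ell$ and $w(0,\cdot)\ge\kappa^2\ge1/n$. Outside an exponentially small set, all $J$ gradients $\nabla\Phi$ have unit length, and there $|r[U]|\le\kappa^2|R_J|$. So $L(U)$ is at most $D^{-2J}$ times a polylogarithmic factor, which is below $n^{-J}$ for large $D$. ∎
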